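\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{times,amsfonts,amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathcal J}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{When to Leave a Good Channel Unsensed:\\ Second-Order Optimal Sensing of Positively Correlated Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies opportunistic access to $N$ independent, identical, positively correlated two-state Markov channels. In each slot a user senses $k$ channels and uses at most $m$ of those found good, with the aim of maximizing its long-run average reward. Earlier work gave sufficient conditions for the optimality of myopic sensing. We ask what should replace myopic sensing when it fails, and answer for large $k$, with $N/k$ kept away from an explicit discrete set of breakpoints. Let $ks$ be the first-order number of good channels that $k$ sensors can find per slot. For $m\geq ks-O(\sqrt k)$ we determine the optimal reward up to an additive constant, in terms of a Gaussian savings problem. It is attained, up to a constant, by a policy that leaves a few of the channels just found good unsensed for one slot. Myopic sensing has a sharp transition at an explicit value of $N/k$. Below this value it loses at most $1/k$ for every $m$. Above it, myopic sensing loses $\Theta(\sqrt k)$ when $m=ks+O(\sqrt k)$, for all transition probabilities $0<p_{01}<p_{11}<1$. When $N$ exceeds a constant times $k\log k$, the savings problem is one-dimensional and is solved by a threshold rule.
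\end{abstract}

\begin{IEEEkeywords}
Opportunistic spectrum access, POMDP, restless bandits, myopic policy, Gaussian approximation, threshold policy
\end{IEEEkeywords}

\section{Introduction}

A user faces $N$ channels that evolve as independent copies of a Markov chain on the states $1$ (good) and $0$ (bad), with transition probabilities $p_{ij}$. In every slot it observes $k$ channels of its choice and earns one unit for each good one, up to a cap of $m\leq k$. It seeks to maximize its average reward per slot. This is the $(k,m)$ model of Liu, Liu and Ahmad \cite{LLA}. It describes a radio that can listen to more channels than it can transmit on.

Prior work has concentrated on the myopic policy, which senses the $k$ channels most likely to be good. Its round-robin structure was found in \cite{ZKL}. For $p_{11}\geq p_{01}$ it is optimal when $k=m=1$ \cite{ALJZK} and, more generally, when $k=m$ \cite{AL}. For $m<k$, sufficient conditions were given in \cite{LLA,LWC}. They involve the ratio of the smallest to the largest marginal reward of a sensed channel, which is exponentially small in $k$ in the critical range of $m$ studied below. Counterexamples with horizons of two and five slots appear in \cite{WC} and \cite{LLA}, and both start from beliefs outside $[p_{01},p_{11}]$. In the example of \cite{LLA} the better policy skips the second-best channel, and the authors report finding such behavior only for extreme parameters.

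That example suggests the question of this paper: \emph{in the long run, when should a good channel be left unsensed, how many should be, and what is gained?}

Our answer rests on an exact identity, valid for every policy. Whatever expected number of good channels the user gives up in one slot reappears in the next, multiplied by $\delta=p_{11}-p_{01}$. The user therefore owns a leaky savings account and cannot borrow. The myopic policy essentially never saves. With a cap on the reward, saving can move a surplus into a slot where it will be used. We show that one simple way of saving suffices: \emph{rest} some of the channels just found good for a single slot.

Table \ref{tab} summarizes the results. There $\nu$ is the stationary probability of the good state, $s$ is an explicit function of $N/k$, and $\rho_1=(1-\nu)/(1+\nu\delta)$. In each row we also find the optimal reward to within an additive constant. The last two rows hold for all $0<p_{01}<p_{11}<1$, so the failure of myopic sensing needs neither extreme parameters nor special initial beliefs. To our knowledge, no policy with a bounded loss was previously known in these two regimes.

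\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Number of channels & Loss of myopic sensing & A policy with loss $O(1)$\\ \hline
$N/k$ fixed, below $1+\rho_1$ & at most $1/k$ & myopic\\ \hline
$N/k$ fixed, above $1+\rho_1$, not a breakpoint & $\Theta(\sqrt k)$ & resting\\ \hline
$N/k\geq 1+\lceil\log_{1/\delta}k\rceil$ & $\Theta(\sqrt k)$ & resting above a scalar threshold\\ \hline
\end{tabular}
\vspace{1ex}
\caption{Average-reward results for fixed $0<p_{01}<p_{11}<1$, large $k$, and $m=ks+O(\sqrt k)$}
\label{tab}
\end{table}

Several ideas come from elsewhere. The level $ks$ and the breakpoints are those of Whittle's relaxation \cite{Whittle}, which was studied for these channels in \cite{LZ,OES}. Gaps of order $1/N$ per arm are known for non-degenerate finite-horizon restless bandits \cite{ZF} and for a class of average-reward weakly coupled problems \cite{HZXCW}. The usual benchmark in that literature is a first-order relaxation. In Table \ref{tab} the first-order bound is itself off by order $\sqrt k$ (Remark \ref{rem:fluid}), so it cannot certify a bounded loss.

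The closest work in method is that of Yan, Wang and Ying \cite{YWY}, who use a Gaussian surrogate to obtain a per-arm gap of $\tilde O(1/N)$ for degenerate restless bandits with finitely many states and a finite horizon. We use such a surrogate for the average reward and a countable belief space, and we determine its structure. The square-root scaling is that of \cite{HW}, and the use of a surrogate's value function as a test function is in the spirit of \cite{BGH}. The surrogate is a relative of Deaton's buffer-stock model \cite{Deaton}. In other models of channel access, backup channels were proposed in \cite{KS}, and probing the second-best channel was shown to help in \cite{JKM}.

Section \ref{sec:model} gives the model and the savings identity, and Section \ref{sec:gauss} analyzes the Gaussian problem. Section \ref{sec:main} proves the main theorems. Section \ref{sec:many} treats the case of many channels. Sections \ref{sec:disc} and \ref{sec:conc} discuss limitations and conclude.

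\section{Problem Formulation and Preliminaries}\label{sec:model}

\subsection{Problem formulation}

We fix $0<p_{01}<p_{11}<1$ throughout and set
\[
\delta=p_{11}-p_{01},\qquad \nu=\frac{p_{01}}{1-\delta},\qquad \theta=p_{11}-\nu=\delta(1-\nu).
\]
The letter $C$ denotes constants that depend only on $p_{01}$ and $p_{11}$. We write $x^{\pm}=\max(\pm x,0)$. The variables $Z,Z_1,Z_2,\dots$ are independent standard normals, with distribution function $\Phi$.

The belief $\omega_i(t)$ is the conditional probability that channel $i$ is good in slot $t$. The channels start in stationarity, so $\omega_i(1)=\nu$. A sensed channel moves to belief $p_{11}$ or $p_{01}$, and an unsensed one moves from $\omega$ to $\tau(\omega)=\nu+\delta(\omega-\nu)$. A channel last sensed $j$ slots ago and found bad has belief $w_j=\nu(1-\delta^j)$. Every other channel has belief at least $w_\infty=\nu$.

Let $S_t$ be the number of good channels among the $k$ sensed in slot $t$. Given the past and the action, $S_t$ is a sum of independent Bernoulli variables. Denote its conditional mean and variance by $\mu_t$ and $v_t$, and put $\xi_t=S_t-\mu_t$. The objective is
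\[
\J^{\pi}=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E^\pi\min(m,S_t),\qquad \J^*=\sup_\pi\J^\pi .
\]
The myopic policy $\pi^g$ has reward $\J^g$. For a process $Y_t$ we write $\av{Y}=\limsup_T T^{-1}\sum_{t\leq T}\E Y_t$.

\subsection{The operating point}

Let $\rho=(N-k)/k$. The \emph{breakpoints} are
\[
\rho_j=\frac{j(1-\nu)}{\Lambda_j},\qquad \Lambda_j=1+\nu\sum_{i=1}^j\delta^i,\qquad j\geq1 .
\]
They increase strictly to infinity. We also put $\rho_0=0$, $\Lambda_0=1$ and $H=\lceil\log_{1/\delta}k\rceil$.

\begin{defn}[Depth and regularity]
If $\rho\geq H$, the pair $(N,k)$ has depth $L=\infty$ and is regular. Otherwise its depth is the integer $L$ with $\rho_{L-1}\leq\rho<\rho_L$, and it is regular if $|\rho-\rho_j|\geq k^{-1/4}$ for all $j\geq1$.
\end{defn}

For given $k$, all but $O(k^{3/4}\log k)$ values of $N$ are regular. A finite depth satisfies $L\leq CH$ for $k\geq2$. Its meaning is that under $\pi^g$ a bad channel is typically sensed again after $L$ or $L+1$ slots.

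With the convention $\delta^\infty=0$, define
\[
\alpha_0=1,\qquad \alpha_j=(w_L-w_j)^+,\qquad \varphi_j=\delta\alpha_{j-1}-\alpha_j\quad(j\geq1),\qquad A=\sum_{j\geq0}\alpha_j .
\]
Let $d=L$ if $L$ is finite, and $d=1$ if $L=\infty$. Then $\varphi_1=\theta+\nu\delta^L$, $\varphi_j=\nu\delta^L(1-\delta)$ for $2\leq j\leq d$, and $\varphi_j=0$ for $j>d$. Thus $\varphi=(\varphi_1,\dots,\varphi_d)$ has positive entries, and
\[
\alpha_j\leq\delta^j,\qquad \|\varphi\|_1=1-(1-\delta)A\leq\delta .
\]
Finally, set
\[
s=1-\frac{1-\nu-\rho\nu\delta^L}{A},
\]
and let $\kappa=\rho-(L-1)(1-s)$ for finite $L$ and $\kappa=0$ for $L=\infty$.

\begin{proposition}[Operating point]\label{prop:op}
For finite $L$ we have $\kappa\geq\rho-\rho_{L-1}$ and $1-s-\kappa\geq\rho_L-\rho$. For every $L$,
\begin{equation}\label{eq:fixed}
s=s\,p_{11}+(1-s-\kappa)\,w_L+\kappa\,w_{L+1},
\end{equation}
and $p_{01}\leq s\leq p_{11}-\theta(1-p_{11})$.
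\end{proposition}

The proof is in Appendix \ref{app:id}. With $v(\omega)=\omega(1-\omega)$ we put
\[
\sigma^2=s\,v(p_{11})+(1-s-\kappa)\,v(w_L)+\kappa\,v(w_{L+1}),\qquad \zeta=\sigma\sqrt k,\qquad a=\frac{m-ks}{\zeta}.
\]
Note that $1/C\leq\sigma\leq1/2$.

\subsection{The savings identity}

Let $D_t=S_t-ks$ for $t\geq1$ and $D_t=\xi_t=0$ for $t\leq0$. Let $B_t=k(1-s)-D_t$, which for $t\geq1$ is the number of channels found bad. Let $\mathcal U_t$ be the set of channels not sensed in slot $t$, and let $n_j(t)\leq B_{t-j}$ count those among them with belief $w_j$. The \emph{saving} in slot $t\geq1$ is
\begin{equation}\label{eq:y}
y_t=\sum_{i\in\mathcal U_t}(\omega_i(t)-w_L)^++\sum_{1\leq j<L}\alpha_j\,(B_{t-j}-n_j(t))\ \geq 0 .
\end{equation}
We put $y_t=0$ for $t\leq 0$.

\begin{lemma}[Savings identity]\label{lem:id}
Under every policy,
\begin{gather}
y_t+\sum_{j\geq0}\alpha_jD_{t-j}=\sum_{j\geq0}\delta^j\xi_{t-j},\label{eq:budget}\\
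\mu_t-ks=x_t-y_t,\qquad\text{where}\quad x_t=\sum_{j=1}^d\varphi_jD_{t-j}+\delta y_{t-1}.\label{eq:save}
\end{gather}
Moreover $y_t\leq Ck$, and
\begin{equation}\label{eq:avg}
\av{y}=A\av{-D}\leq A(ks-\J^\pi),\qquad \av{|v_t-\zeta^2|}\leq C\big(\sqrt k+\av y\big).
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:id}. In \eqref{eq:save}, $x_t$ is the balance available before the action is chosen. Relative to the operating point, the user spends $x_t-y_t$ and saves $y_t$.

To write this in state form, define $X_t\in\mathbb R^d$ by
\[
\zeta X_t^{(i)}=\sum_{j=i}^d\varphi_jD_{t+i-1-j}+\delta y_{t-1}\mathbf 1\{i=1\},
\]
so that $\zeta X_t^{(1)}=x_t$. Let $(FX)^{(i)}=X^{(i+1)}+\varphi_iX^{(1)}$, where $X^{(i)}=0$ for $i>d$, and let $u=(\delta,0,\dots,0)-\varphi$. Then
\begin{equation}\label{eq:state}
X_{t+1}=FX_t+(y_t/\zeta)\,u+(\xi_t/\zeta)\,\varphi .
\end{equation}

\subsection{Resting policies}

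A resting policy keeps a first-in first-out queue, which initially holds all channels. In slot $1$ it draws $k$ channels from the head and sets $b_1=0$. Channels found bad always join the tail. In slot $t\geq2$ it chooses an integer
\begin{equation}\label{eq:range}
(S_{t-1}+b_{t-1}-k)^+\leq b_t\leq\min(S_{t-1},\,N-k,\,k^{2/3})
\end{equation}
and rests $b_t$ of the channels found good in slot $t-1$. It senses the other $S_{t-1}-b_t$, together with the $b_{t-1}$ channels rested in the previous slot. It fills the remaining places from the head of the queue.

The range \eqref{eq:range} is never empty, since its lower end is at most $\min(b_{t-1},S_{t-1})$. Beliefs are nonincreasing along the queue from head to tail, so the choice $b_t\equiv0$ gives $\pi^g$. Let $y_t(b)$ be the saving that results from $b_t=b$. Raising $b$ by one replaces a sensed belief $p_{11}$ by a belief in $[p_{01},\nu]$. Hence, by \eqref{eq:save},
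\begin{equation}\label{eq:step}
\theta\leq y_t(b+1)-y_t(b)\leq\delta .
\end{equation}

\begin{defn}[Resting with a target]
For $\eta:\mathbb R^d\to[0,\infty)$, the policy $\pi[\eta]$ takes the largest $b$ in \eqref{eq:range} with $y_t(b)\leq\zeta\eta(X_t)$. If there is none, it takes the smallest $b$ in \eqref{eq:range}.
\end{defn}

By \eqref{eq:step} and induction on $t$, we have $\pi[0]=\pi^g$.

\section{The Gaussian Savings Problem}\label{sec:gauss}

\subsection{Dynamic programming representation}

We now measure everything in units of $\zeta$ and make the noise Gaussian. In this section and in Appendix \ref{app:dp}, the symbols $X_t,y_t,D_t$ refer to the system
\[
X_{t+1}=FX_t+y_tu+Z_t\varphi,\qquad D_t=X_t^{(1)}-y_t+Z_t .
\]
The control $y_t\geq0$ is chosen before $Z_t$ is seen, and the reward is $\min(a,D_t)$. If $X_1=X$ and $y_0=0$, then
\begin{equation}\label{eq:gauss}
D_t=X^{(t)}+\sum_{1\leq j<t}\varphi_jD_{t-j}+\delta y_{t-1}-y_t+Z_t .
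\end{equation}
Let $r(c)=\E\min(a,c+Z)$. This function is strictly concave, with $r'(c)=\Phi(a-c)$. For $h:\mathbb R^d\to\mathbb R$ put
\[
Q_h(X,y)=r(X^{(1)}-y)+\E\,h(FX+yu+Z\varphi).
\]
Lipschitz constants on $\mathbb R^d$ refer to the $\ell_1$ norm.

Consider first $y_t\equiv0$. The characteristic polynomial $z^d-\sum_j\varphi_jz^{d-j}$ of $F$ has all its roots in $|z|<1$. So $D_t$ converges in law to a centered normal variable, whose standard deviation $\gamma_L$ is at most $1/(1-\delta)$. Define
\[
G^g_L(a)=\E\min(a,\gamma_LZ),\qquad h^g(X)=\sum_{t\geq1}\big[\E_X\min(a,D_t)-G_L^g(a)\big].
\]
The series converges geometrically. By \eqref{eq:gauss}, $h^g$ has Lipschitz constant $1/(1-\delta)$, and it satisfies $G^g_L+h^g(X)=Q_{h^g}(X,0)$.

\begin{lemma}[Optimality equation]\label{lem:dp}
There is a $1$-Lipschitz function $G_L^*$ on $\mathbb R$ with the following property. For each $a$ there is a concave nondecreasing $h^*$, with Lipschitz constant $1/(1-\|\varphi\|_1)$, such that
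\begin{equation}\label{eq:bell}
G^*_L(a)+h^*(X)=\max_{y\geq0}Q_{h^*}(X,y).
\end{equation}
The maximizer $y^*(X)$ is unique, and $y^*(X)\leq(X^{(1)}-a+\Phi^{-1}(\delta))^+$.
\end{lemma}

The proof is in Appendix \ref{app:dp}. Equation \eqref{eq:bell} depends on $(N,k,m)$ only through $L$ and $a$.

\subsection{When saving pays}

\begin{lemma}[Strict gain]\label{lem:strict}
If $L=1$, then $y^*\equiv0$ and $G_1^*=G_1^g$. If $2\leq L\leq\infty$, then $G_L^*(a)>G_L^g(a)$ for every $a$.
\end{lemma}

\begin{proof}
Let $X$ have the stationary law of the system with $y_t\equiv0$. Then
\begin{equation}\label{eq:gap}
G_L^*-G_L^g=\E\big[G_L^*+h^*(X)-Q_{h^*}(X,0)\big],
\end{equation}
and the integrand is continuous and nonnegative. If $L=1$, then $u=0$, so $y^*\equiv0$ and the integrand vanishes.

Let $L\geq2$ and suppose that $G_L^*=G_L^g$. In stationarity, $(D_{t-1},\dots,D_{t-d})$ is a nondegenerate Gaussian vector. Since $\varphi_d>0$, the state $X_t$ is an invertible linear image of it and has full support. So the integrand in \eqref{eq:gap} vanishes everywhere. The Lipschitz function $h^*-h^g$ is then invariant under the uncontrolled transition kernel, and it is constant because $F^t\to0$. Hence $y=0$ maximizes $Q_{h^g}(X,\cdot)$ for every $X$.

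By \eqref{eq:gauss}, a unit of saving in slot $1$ lowers $D_{1+t}$ by $\psi_t$, where
\[
\sum_{t\geq0}\psi_tz^t=\frac{1-\delta z}{1-\sum_j\varphi_jz^j}=\frac1{\sum_j\alpha_jz^j},\qquad \sum_t|\psi_t|<\infty .
\]
Put $q_t=\mathbb P_X(D_{1+t}<a)$ for the uncontrolled system. Optimality of $y=0$ gives
\[
\lambda(X):=-\partial_yQ_{h^g}(X,0)=\sum_{t\geq0}\psi_tq_t\geq0\quad\text{for all }X .
\]
By the Markov property, $\lambda_j:=\E_X\lambda(X_{1+j})=\sum_t\psi_tq_{j+t}$, and this is nonnegative. Convolving with $\alpha$ yields
\begin{equation}\label{eq:dual}
q_j=\sum_{i\geq0}\alpha_i\lambda_{j+i},\qquad j\geq0 .
\end{equation}

\textbf{Case 1: $L$ finite.} By \eqref{eq:dual}, $\lambda_i\leq q_0/\alpha_i$ for $i<L$, and $\lambda_L\leq q_L\leq1$. Therefore
\[
q_1=\sum_{i=1}^L\alpha_{i-1}\lambda_i\leq q_0\sum_{i=1}^{L-1}\frac{\alpha_{i-1}}{\alpha_i}+\delta .
\]
Take $X=(z,-2z,0,\dots,0)$ and let $z\to\infty$. Then $q_0\to0$ and $q_1\to1$, a contradiction.

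\textbf{Case 2: $L=\infty$.} Here $\alpha_i\geq\nu\delta\,\alpha_{i-1}$ for all $i\geq1$, so \eqref{eq:dual} gives $q_0\geq\nu\delta\,q_1$. At $X=z$ this reads
\[
\Phi(a-z)\geq\nu\delta\,\Phi\Big(\frac{a-\theta z}{\sqrt{1+\theta^2}}\Big),
\]
which is false for large $z$.
\end{proof}

\section{Optimal Sensing up to a Constant}\label{sec:main}

\subsection{Near-optimality of resting}

Let $\J^r$ be the reward of the resting policy $\pi^r=\pi[y^*]$.

\begin{theorem}[Second-order optimality]\label{thm:main}
There are $C$ and $k_0$, depending only on $p_{01}$ and $p_{11}$, such that the following hold for all regular $(N,k)$ with $k\geq k_0$ and all $1\leq m\leq k$.
\begin{enumerate}
\item[(i)] $|\J^g-ks-\sigma\sqrt k\,G_L^g(a)|\leq C$.
\item[(ii)] If $a\geq-\log k$, then both $\J^*$ and $\J^r$ lie within $C(1+a^-)$ of $ks+\sigma\sqrt k\,G^*_L(a)$.
\item[(iii)] $\J^*-\J^g\leq C+C\sqrt k\,e^{-(1-\delta)^2a^2/2}$.
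\end{enumerate}
In particular, $\pi^r$ loses $O(1)$ when $m\geq ks-O(\sqrt k)$. For every $m$, the better of $\pi^r$ and $\pi^g$ loses at most $C\sqrt{\log k}$.
\end{theorem}

The proof uses two lemmas. The first compares an arbitrary policy with the Gaussian problem.

\begin{lemma}[Comparison]\label{lem:comp}
Let $G\in\mathbb R$, let $h$ have Lipschitz constant $1/(1-\delta)$, and put $\Gamma(X,y)=G+h(X)-Q_h(X,y)$. Under every policy,
\[
\Big|\J^\pi-ks-\zeta G+\zeta\av{\Gamma(X_t,y_t/\zeta)}\Big|\leq C\big(1+\av y/\sqrt k\big).
\]
\end{lemma}

\begin{proof}
We use the mean central limit theorem of \cite{Goldstein}. It states that if independent centered variables $Y_i$ have total variance $V$, then the Wasserstein-$1$ distance between $\sum_iY_i$ and $\sqrt VZ$ is at most $V^{-1}\sum_i\E|Y_i|^3$. For centered Bernoulli variables this bound is at most $1$. So, given the past and the action, the distance between $\xi_t$ and $\zeta Z$ is at most
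\[
1+|\sqrt{v_t}-\zeta|\leq1+|v_t-\zeta^2|/\zeta .
\]
By \eqref{eq:save} and \eqref{eq:state}, the quantity $\min(m,S_t)-ks+\zeta h(X_{t+1})$ is a $C$-Lipschitz function of $\xi_t$. If $\xi_t$ is replaced by $\zeta Z$, its conditional mean becomes $\zeta Q_h(X_t,y_t/\zeta)$. Its true conditional mean is therefore within $C(1+|v_t-\zeta^2|/\zeta)$ of
\[
\zeta\big[G+h(X_t)-\Gamma(X_t,y_t/\zeta)\big].
\]
Now average over $t$. The terms in $h$ telescope, $X_t$ is bounded for fixed $k$, and \eqref{eq:avg} bounds the error.
\end{proof}

The second lemma says that a resting policy saves what it is asked to save. It contains the stability analysis of the queue and is proved in Appendix \ref{app:track}.

\begin{lemma}[Tracking]\label{lem:track}
Let $(N,k)$ be regular and $k\geq k_0$. Suppose that $0\leq\eta(X)\leq(X^{(1)}-c_0)^+$ with $c_0\geq-\frac32\log k$, and that $\eta\equiv0$ if $L=1$. Then under $\pi[\eta]$,
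\[
\av{|y_t-\zeta\eta(X_t)|}\leq C .
\]
If $L=1$, then for all large $t$, with probability at least $1-k^{-2}$, every channel in $\mathcal U_t$ was found bad in slot $t-1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Lemma \ref{lem:track} with $\eta\equiv0$ and $c_0=0$ gives $\av y\leq C$ under $\pi^g$. Apply Lemma \ref{lem:comp} to $(G^g_L,h^g)$. Here $\Gamma$ vanishes at $y=0$ and is $C$-Lipschitz in $y$, so (i) follows.

(iii) Since $\av y\geq0$, \eqref{eq:avg} gives $\J^*\leq\min(m,ks)=ks-\zeta a^-$. Also
\begin{equation}\label{eq:tail}
-a^--G^g_L(a)=\E(\gamma_LZ-|a|)^+\leq\gamma_L\,e^{-a^2/(2\gamma_L^2)} .
\end{equation}
Combine these with (i) and $\gamma_L\leq1/(1-\delta)$.

(ii) Apply Lemma \ref{lem:comp} to $(G^*_L,h^*)$, for which $\Gamma\geq0$. For the upper bound it suffices to consider policies with $\J^\pi\geq\J^g$. For these, (i), \eqref{eq:tail} and \eqref{eq:avg} give $\av y\leq C\sqrt k(1+a^-)$. Hence
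\[
\J^*\leq ks+\zeta G_L^*+C(1+a^-).
\]
For the lower bound, Lemmas \ref{lem:dp} and \ref{lem:strict} show that Lemma \ref{lem:track} applies to $\eta=y^*$ when $k$ is large. Since $\Gamma$ vanishes at $y=y^*(X)$ and is $C$-Lipschitz in $y$, we have $\zeta\av\Gamma\leq C$ under $\pi^r$. Lemma \ref{lem:comp} and \eqref{eq:avg} now give
\begin{equation}\label{eq:boot}
ks-\J^r\leq-\zeta G_L^*+C+C(ks-\J^r)/\sqrt k .
\end{equation}
For large $k$ the last term can be absorbed on the left. As $G_L^*\geq G_L^g\geq-a^--C$, this yields $ks-\J^r\leq C\sqrt k(1+a^-)$. Substituting back into \eqref{eq:boot} gives $\J^r\geq ks+\zeta G_L^*-C(1+a^-)$.

For the last assertion, use (iii) if $a\leq-\sqrt{\log k}/(1-\delta)$ and (ii) otherwise.
\end{proof}

\begin{remark}\label{rem:fluid}
Take $h\equiv0$ and $G=r(0)$ in Lemma \ref{lem:comp}. Concavity of $r$ gives $\zeta\Gamma\geq r'(0)(ks-\mu_t)$, so $\av\Gamma\geq0$ by \eqref{eq:avg}. As in the proof of (ii),
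\[
\J^*\leq ks+\zeta\,\E\min(a,Z)+C(1+a^-).
\]
For bounded $a$, every policy thus falls short of $\min(m,ks)$ by order $\sqrt k$. Letting $k\to\infty$ in (ii) also shows that $G_L^*(a)\leq\E\min(a,Z)$.
\end{remark}

\subsection{The loss of myopic sensing}

\begin{theorem}[Sharp transition]\label{thm:phase}
Let $(N,k)$ be regular of depth $L$.
\begin{enumerate}
\item[(i)] If $L=1$, that is, if $N/k<1+\rho_1=(2-p_{01})/(1+\nu\delta)$, then $\J^*-\J^g\leq1/k$ for all $k\geq k_0$ and all $m$.
\item[(ii)] For each $2\leq L\leq\infty$ and $a_0<\infty$ there is $c>0$ such that, for all sufficiently large $k$ and all $m$ with $|a|\leq a_0$,
\[
\J^*-\J^g=\sigma\sqrt k\,\big[G_L^*(a)-G_L^g(a)\big]+O(1)\ \geq\ c\sqrt k .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Condition on the states of all $N$ channels up to slot $t-1$. In slot $t$ the channels are then independent, and each is good with probability $p_{11}$ or $p_{01}$. The conditional reward of any policy is at most that of the best set of $k$ channels. This bound does not depend on the policy, and it is attained whenever all omitted channels were bad in slot $t-1$. By Lemma \ref{lem:track}, $\pi^g$ attains it with probability at least $1-k^{-2}$ for large $t$. Otherwise it loses at most $k$.

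(ii) The expansion is Theorem \ref{thm:main}. The function $G_L^*-G_L^g$ is continuous, and it is positive by Lemma \ref{lem:strict}. So it has a positive minimum on $[-a_0,a_0]$.
\end{proof}

Myopic sensing is known to be optimal for $k=N-1$ \cite{LLA,LWC}. Part (i) extends this, up to a vanishing error, to a linear number of unsensed channels. Part (ii) shows that the critical ratio cannot be raised. For the channel $p_{11}=0.9$, $p_{01}=0.1$ used in \cite{LLA}, the transition is at $N/k=19/14$.

\section{Many Channels: $L=\infty$}\label{sec:many}

\subsection{Optimality of a threshold rule}

When $N\geq(H+1)k$ we have
\[
s=\frac{\nu}{1-\theta},\qquad \sigma^2=s(1-s)(1-\theta^2),\qquad \gamma_\infty=\frac1{\sqrt{1-\theta^2}} .
\]
The Gaussian state is a scalar, and \eqref{eq:bell} becomes
\begin{equation}\label{eq:one}
G_\infty^*(a)+h^*(x)=\max_{y\geq0}\E\big[\min(a,x-y+Z)+h^*(\theta x+\nu\delta y+\theta Z)\big].
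\end{equation}

\begin{theorem}[Threshold structure]\label{thm:thr}
Let $L=\infty$. For every $a$ there is a finite $x^*$ such that $y^*(x)>0$ if and only if $x>x^*$. Both $y^*(x)$ and $x-y^*(x)$ are nondecreasing. Moreover,
\begin{equation}\label{eq:sand}
\E\min(a,Z)-\frac{\sqrt{1-\delta}}{\nu}\leq G^*_\infty(a)\leq\E\min(a,Z).
\end{equation}
\end{theorem}

\begin{proof}
We have $\partial_yQ_{h^*}(x,y)=-\Psi(x-y,y)$, where
\[
\Psi(c,y)=\E\,\chi_y(c+Z),\qquad \chi_y(z)=\mathbf 1\{z<a\}-\nu\delta\,(h^*)'(\theta z+\delta y).
\]
By strict concavity, for $y\geq0$ we have $y^*(x)>y$ exactly when $\Psi(x-y,y)<0$.

Since $0\leq(h^*)'\leq1/(1-\theta)$ and $\nu\delta=\delta-\theta<1-\theta$, we have $(z-a)\chi_y(z)\leq0$ almost everywhere. The Gaussian kernel preserves a single change of sign, a classical fact \cite{Karlin}. Explicitly,
\[
e^{(c-a)^2/2}\,\Psi(c,y)=\int\chi_y(z)\,e^{(c-a)(z-a)}\,\Phi'(z-a)\,dz
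\]
is nonincreasing in $c$. Hence $y^*(x)>y$ implies $y^*(x')>y$ for $x'>x$, and $y^*$ is nondecreasing.

Next, $x-y^*(x)<c$ holds exactly when $x<c$, or when $x\geq c$ and $\Psi(c,x-c)<0$. As $h^*$ is concave, $\Psi$ is nondecreasing in $y$. So this property is preserved when $x$ decreases, and $x-y^*(x)$ is nondecreasing. In particular $y^*$ is continuous. It vanishes for very negative $x$ by Lemma \ref{lem:dp}. It does not vanish identically, by \eqref{eq:gap} and Lemma \ref{lem:strict}. This gives $x^*$.

The upper bound in \eqref{eq:sand} is Remark \ref{rem:fluid}. For the lower bound, run the Gaussian system from $0$ with the control $y=x^+$. Then $X_{t+1}=\delta X_t^+-\theta X_t^-+\theta Z_t$, so $\E X_t^2\leq\theta^2/(1-\delta^2)\leq1/(1-\delta)$. Averaging the recursion gives
\[
(1-\theta)\av{X^-}=(1-\delta)\av{X^+}\leq\sqrt{1-\delta}.
\]
The expected reward in slot $t$ is $\E\,r(-X_t^-)\geq r(0)-\E X_t^-$. Telescoping \eqref{eq:one} along this trajectory gives $G_\infty^*\geq r(0)-\av{X^-}$. Finally, $1-\theta\geq\nu$.
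\end{proof}

The resulting policy is easy to describe. At least $(H-1)k$ channels always remain in the queue, so $n_j(t)=B_{t-j}$ for $j<H<t$. Then \eqref{eq:y} gives $y_t=\theta b_t+O(1)$, and therefore
\[
x_t=\theta\,(S_{t-1}+\delta b_{t-1}-ks)+O(1).
\]
The user counts the channels just found good and adds $\delta$ for each rested channel. Up to $O(1)$ channels, it senses myopically while this count is below $ks+\zeta x^*/\theta$, and it rests part of the excess otherwise.

\subsection{A special case: slow fading}

Let $L=\infty$ and $m=\lfloor ks\rfloor$. The quantity $m-\J^\pi$ is the average number of idle transmitters. By Theorem \ref{thm:main} and \eqref{eq:sand}, with $\nu$ fixed,
\[
\lim_{\delta\to1}\ \lim_{k\to\infty}\ \frac{m-\J^g}{m-\J^*}
=\lim_{\delta\to1}\frac{G^g_\infty(0)}{G^*_\infty(0)}
=\frac1{\sqrt{\nu(2-\nu)}} .
\]
The same limit holds with $\J^r$ in place of $\J^*$. It is about $2.29$ for $\nu=0.1$ and is unbounded as $\nu\to0$. In this limit resting removes the cost of the fluctuation inherited from earlier slots. Only the cost of the current slot's noise remains.

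\section{Discussion}\label{sec:disc}

The results are asymptotic in $k$, and the constants depend on the channel. Lemma \ref{lem:strict} shows that the coefficient of $\sqrt k$ in the myopic loss is positive, but it can be small, and we have evaluated it only in the slow-fading limit. Relative to the total reward, the myopic loss is $O(1/\sqrt k)$.

Regularity is needed only for Lemma \ref{lem:track}. Near a breakpoint the marginal belief switches between two values, and the system is no longer linear around its operating point. We have not treated that case, nor negative correlation, nor the discounted criterion.

\section{Conclusion}\label{sec:conc}

For positively correlated channels, the $(k,m)$ sensing problem obeys an exact savings identity. For large $k$, regular $N$ and $m\geq ks-O(\sqrt k)$, the associated Gaussian problem gives the optimal average reward up to a constant, and resting good channels for one slot attains it. When $m=ks+O(\sqrt k)$ and $N/k$ is fixed away from the breakpoints, resting gains order $\sqrt k$ over myopic sensing exactly when $N/k>1+\rho_1$.

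\appendices

\section{Proof of Proposition \ref{prop:op} and Lemma \ref{lem:id}}\label{app:id}

\emph{The operating point.} For finite $L$ and $j\in\{L-1,L\}$ we have $\Lambda_j=A+j\nu\delta^L\geq A$. The definition of $s$ then gives
\[
j(1-s)-\rho=(\rho_j-\rho)\Lambda_j/A ,
\]
which proves the two inequalities in Proposition \ref{prop:op}. In particular $s<1$, which is also clear for $L=\infty$.

For a Lipschitz function $f$ on $[0,1]$ put
\[
U(f)=\rho f(w_L)-(1-s)\sum_{1\leq j<L}\big(f(w_L)-f(w_j)\big).
\]
Since $\tau(w_j)=w_{j+1}$ and $w_1=p_{01}$, telescoping gives
\begin{multline}\label{eq:flow}
U(f\circ\tau)-U(f)+sf(p_{11})+(1-s)f(p_{01})\\
=sf(p_{11})+(1-s-\kappa)f(w_L)+\kappa f(w_{L+1}).
\end{multline}
For $f_0(\omega)=\omega-\nu$, the definition of $s$ says that $U(f_0)=\nu-s$. Also $f_0\circ\tau=\delta f_0$. The left side of \eqref{eq:flow} is then $(1-\delta)(s-\nu)+\delta(s-\nu)=s-\nu$, which proves \eqref{eq:fixed}.

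So $s=sp_{11}+(1-s)w$ for some $w\in[p_{01},\nu]$. This forces $s>0$, and hence $p_{01}\leq s\leq p_{11}$. Finally, $p_{11}-s=(1-s)(p_{11}-w)\geq(1-p_{11})\theta$.

\emph{The identities.} The only possible beliefs below $w_L$ are the $w_j$ with $j<L$. Using $k(1-s)=B_{t-j}+D_{t-j}$, we get
\begin{multline}\label{eq:prof}
\sum_{i\in\mathcal U_t}f(\omega_i(t))-kU(f)=\sum_{i\in\mathcal U_t:\,\omega_i(t)\geq w_L}\big(f(\omega_i(t))-f(w_L)\big)\\
+\sum_{1\leq j<L}\big(B_{t-j}-n_j(t)+D_{t-j}\big)\big(f(w_L)-f(w_j)\big).
\end{multline}
Let $M_t=\sum_{i=1}^N(\omega_i(t)-\nu)$. The belief updates give $M_1=0$ and $M_{t+1}=\delta(M_t+\xi_t)$, so $M_t+\xi_t=\sum_{j\geq0}\delta^j\xi_{t-j}$. For $f=f_0$, equation \eqref{eq:prof} reads
\[
M_t-(\mu_t-ks)=y_t+\sum_{j\geq1}\alpha_jD_{t-j}.
\]
Since $\mu_t-ks=D_t-\xi_t$, this is \eqref{eq:budget}, which also holds trivially for $t\leq0$. Subtracting $\delta$ times \eqref{eq:budget} at time $t-1$ gives \eqref{eq:save}.

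\emph{The averages.} We have $|D_t|,|\xi_t|\leq k$ and $\E\xi_t=0$. So \eqref{eq:budget} gives $y_t\leq Ck$ and $\av y=A\av{-D}$. Also $\av{-D}\leq ks-\J^\pi$, because $\min(m,S_t)\leq S_t$. From \eqref{eq:save} and $\E|\xi_t|\leq\sqrt k$ we get
\[
(1-\delta)\av{|D|}\leq2\av y+\sqrt k .
\]
If $f$ is $1$-Lipschitz, comparison with \eqref{eq:y} term by term shows that \eqref{eq:prof} has absolute value at most
\[
e_t=y_t+\sum_{j\geq1}\alpha_j|D_{t-j}| .
\]
For $t\geq2$, summing $v$ over all beliefs and removing the unsensed ones gives
\[
v_t=\sum_{i\in\mathcal U_{t-1}}v(\tau(\omega_i(t-1)))+S_{t-1}v(p_{11})+B_{t-1}v(p_{01})-\sum_{i\in\mathcal U_t}v(\omega_i(t)).
\]
Both $v$ and $v\circ\tau$ are $1$-Lipschitz. By \eqref{eq:flow} with $f=v$, it follows that $|v_t-k\sigma^2|\leq e_t+e_{t-1}+|D_{t-1}|$. Averaging completes the proof of \eqref{eq:avg}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:dp}}\label{app:dp}

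For $0<\beta<1$ let $V_\beta(X)$ be the supremum of $\E\sum_{t\geq1}\beta^{t-1}\min(a,D_t)$ over controls $y_t\geq0$ that are functions of $Z_1,\dots,Z_{t-1}$. The rewards are bounded above, and $y_t\equiv0$ has finite value. So $V_\beta$ is finite. The value of a discounted problem with rewards bounded above satisfies its optimality equation \cite[Ch.~9]{BS}, which here is
\[
V_\beta(X)=\sup_{y\geq0}Q_{\beta V_\beta}(X,y).
\]

By \eqref{eq:gauss}, $D_t$ is jointly affine in $X$ and the controls, so $V_\beta$ is concave. Now use the same controls from two states $X$ and $X'$. The resulting sequences satisfy
\[
\sum_t|D_t-D_t'|\leq\frac{\|X-X'\|_1}{1-\|\varphi\|_1},
\]
and $D_t\leq D'_t$ if $X\leq X'$ componentwise. So $V_\beta$ is nondecreasing and has the stated Lipschitz constant.

We next claim that
\begin{equation}\label{eq:exch}
V_\beta(X+\varepsilon u)\leq V_\beta(X)+\delta\varepsilon,\qquad\varepsilon\geq0 .
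\end{equation}
Given controls $y_t$ used from $X+\varepsilon u$, use the controls $y_t+\varepsilon\varphi_t\geq0$ from $X$. By \eqref{eq:gauss}, this changes $D_1$ by $-\varepsilon(\delta-\varphi_1)-\varepsilon\varphi_1=-\delta\varepsilon$. For $t\geq2$, by induction, it changes $D_t$ by
\[
\varepsilon\varphi_t-\delta\varepsilon\varphi_{t-1}+\delta\varepsilon\varphi_{t-1}-\varepsilon\varphi_t=0 .
\]
This proves \eqref{eq:exch}. Since $r'(c)>\delta$ for $c<a-\Phi^{-1}(\delta)$, the function $Q_{\beta V_\beta}(X,\cdot)$ is strictly decreasing beyond $(X^{(1)}-a+\Phi^{-1}(\delta))^+$. The supremum can therefore be taken over a compact interval that does not depend on $\beta$.

The numbers $(1-\beta)V_\beta(0)$ lie in $[-a^--\gamma_L,\,a]$ and are $1$-Lipschitz in $a$. Choose $\beta_n\to1$ along which they converge for all $a$, and call the limit $G_L^*(a)$. For fixed $a$, the Arzel\`a--Ascoli theorem gives a subsequence along which $V_\beta-V_\beta(0)$ converges locally uniformly to some $h^*$. This limit inherits concavity, monotonicity, the Lipschitz bound and \eqref{eq:exch}. Dominated convergence now gives \eqref{eq:bell}, with the same bound on the maximizer. The maximizer is unique because $r$ is strictly concave. \hfill$\blacksquare$

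\section{Proof of Lemma \ref{lem:track}}\label{app:track}

Throughout, $k$ is large. Put $R=\sqrt k\log k$ and $W=\lceil\log^3k\rceil$, and fix $t>W+H$. Let $\mathcal E$ be the event that $|\xi_n|\leq R$ for $t-W\leq n<t$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\leq2We^{-2\log^2k}\leq k^{-2}$.

\textbf{Step 1: a one-sided contraction.} For $n>H$, let $\hat\mu_n$ be the value of $\mu_n$ that results from the smallest $b$ in \eqref{eq:range}. We claim that for $\Delta\geq0$,
\begin{equation}\label{eq:contr}
D_{n-j}\geq-\Delta\ \text{ for }1\leq j\leq H\quad\Longrightarrow\quad\hat\mu_n\geq ks-\delta\Delta-2 .
\end{equation}
If the smallest $b$ is positive, nothing is drawn from the queue. All but $b_{n-1}\leq k^{2/3}$ of the sensed channels then have belief $p_{11}$, and Proposition \ref{prop:op} gives $\hat\mu_n\geq kp_{11}-k^{2/3}\geq ks$.

Suppose instead that the smallest $b$ is $0$. Number the queue from its tail. The channels drawn occupy positions $N-k+1,\dots,N-k+B_{n-1}-b_{n-1}$. Put $\bar B=k(1-s)+\Delta$ and $q(z)=w_{\lceil z/\bar B\rceil}$ for $z>0$.

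If the channel in position $i$ was found bad $j\leq H$ slots ago, then $i\leq j\bar B$, so its belief is at least $q(i)$. Every other channel in the queue has belief at least $\nu-1/k\geq q(i)-1/k$. The $b_{n-1}$ rested channels have belief above $\nu$. Since $q$ is nondecreasing and $q\leq\nu$,
\[
\hat\mu_n\geq kp_{11}-\sum_{i=N-k+1}^{N-k+B_{n-1}}\big(p_{11}-q(i)\big)-1
\geq kp_{11}-\int_{N-k}^{N-k+\bar B}\big(p_{11}-q(z)\big)\,dz-1 .
\]
Let $\bar w$ be the piecewise linear function on $[0,\infty)$ with $\bar w(j)=w_{j+1}$ at the integers. The integral equals $f(\bar B)$, where
\[
f(B)=B\,\big[p_{11}-\bar w(z)\big],\qquad z=(N-k)/B .
\]
As $\bar w$ is concave, $f'(B)=p_{11}-\bar w(z)+z\bar w'(z)\leq p_{11}-\bar w(0)=\delta$ almost everywhere. For finite $L$, equation \eqref{eq:fixed} says that $kp_{11}-f(k(1-s))=ks$. For $L=\infty$ this holds up to an error of $1$, because $\rho/(1-s)\geq H$. This proves \eqref{eq:contr}.

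\textbf{Step 2: the state is near the operating point.} Either the policy takes the smallest $b$, or $y_n\leq(x_n-\zeta c_0)^+$. Savings are nonnegative for every action, so $x_n\geq\hat\mu_n-ks$. In both cases \eqref{eq:save} gives
\[
\mu_n-ks\geq\min(\hat\mu_n-ks,\ \zeta c_0).
\]
Since $\zeta c_0\geq-\frac34R$, on $\mathcal E$ the hypothesis of \eqref{eq:contr} implies $D_n\geq-\delta\Delta-2R$ for $t-W\leq n<t$.

Start from the trivial bound $\Delta=k$ and apply this over $H$ successive blocks of $H$ slots. On $\mathcal E$ we obtain
\[
D_n\geq-\delta^Hk-\frac{2R}{1-\delta}\geq-CR\qquad\text{for }t-W+H^2\leq n<t .
\]
Insert this bound into \eqref{eq:budget}, where the terms with $j>H$ contribute at most $C$. This gives $y_n+D_n\leq CR$ for $t-W+H^2+H\leq n<t$. As $y_n\geq0$, we conclude that on $\mathcal E$,
\begin{equation}\label{eq:near}
|D_n|+y_n\leq CR\qquad\text{for }t-W/2\leq n<t .
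\end{equation}

\textbf{Step 3: the target is reached.} We work on $\mathcal E$. Since $d\leq CH\leq W/2$, \eqref{eq:near} gives $|x_t|\leq CR$, and hence $\zeta\eta(X_t)\leq CR$. Each rested channel contributes at least $\theta$ to \eqref{eq:y}, so $b_{t-1}\leq CR$. Also $|S_{t-1}-ks|\leq CR$. Thus $b=0$ is allowed in \eqref{eq:range}. If $L\geq2$, then $N-k\geq\rho_1k$, and every $b\leq k^{2/3}$ is allowed.

With $b=0$, the set $\mathcal U_t$ consists of the $N-k$ most recent arrivals to the queue. For finite $L$ we have $LR=o(k^{3/4})$. So regularity, Proposition \ref{prop:op} and \eqref{eq:near} give
\[
\sum_{j=1}^{L-1}B_{t-j}\leq N-k\leq\sum_{j=1}^LB_{t-j}.
\]
Hence $n_j(t)=B_{t-j}$ for $j<L$, and all other unsensed channels have belief $w_L$. Therefore $y_t(0)=0$. For $L=1$ this also proves the second assertion of the lemma.

For $L=\infty$ we have $N-k\geq Hk$. So $n_j(t)=B_{t-j}$ for $j\leq H$, and $y_t(0)\leq k\sum_{j>H}\delta^j\leq C$.

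If $L=1$, then $\eta\equiv0$ and $y_t=0$. If $L\geq2$, then by \eqref{eq:step} the values $y_t(b)$ start at most $C$, increase in steps smaller than $1$, and reach at least $\theta\lfloor k^{2/3}\rfloor>\zeta\eta(X_t)$. In either case $|y_t-\zeta\eta(X_t)|\leq C$ on $\mathcal E$. Off $\mathcal E$, both $y_t$ and $\zeta\eta(X_t)$ are at most $Ck$. Taking expectations completes the proof. \hfill$\blacksquare$

\end{document}
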